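# WHEN THE LOSS TRACKS THE METRIC AT EVERY SCORE: VALUE-MONOTONICITY WITHOUT A GAP ASSUMPTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A survival loss is value-monotone if its value stays within a stated tolerance of one minus the concordance index (C-index). The sigmoid concordance loss (SCL) is known to have a small uniform tolerance when score gaps have a bounded density near zero. Training does not enforce that assumption, and without it the tolerance is 1/2. We remove the assumption by giving the sigmoid two temperatures, one minimized and one maximized. For any chosen ε in (0, 1/2), the resulting loss is within ε of one minus the C-index for every score, every distribution and every sample. It is scale-invariant, monotone in each gap, and continuously differentiable unless a fraction 2ε of the comparable pairs is exactly tied. No loss with the same tolerance is continuous at a score where ours is not. At every score, our pointwise Lipschitz constant is at most a universal multiple of that of any loss with half the tolerance. The loss also satisfies a Polyak–Łojasiewicz inequality in the scores. Its finite-sample error involves no temperature, and depends on the comparability probability $p$ through the optimal factor $p^{-1/2}$.

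## 1 INTRODUCTION

A loss curve is useful for stopping and checkpointing only if it can be trusted at whichever scores the optimizer visits. Those scores are not known in advance. They may shrink, spread over several scales, or collapse into clusters.

The paper *When the Loss Stops Tracking the Metric* (Anonymous, 2026) formalizes this requirement for survival prediction. Its main theorem says that the SCL at temperature $\tau$ is within $2B\tau+o(\tau)$ of one minus the C-index, uniformly over scores whose gap density near zero is at most $B$. Its authors point out that the guarantee fails under downward rescaling, that $\tau$ is left untuned, and that their finite-sample bound carries a factor $1/p$. Outside the assumed class they can bound the error of a given checkpoint, but that bound need not be small.

A small tolerance alone is easy to obtain, since the metric itself has tolerance zero. The difficulty is to have it at every score together with a useful gradient. We show that a two-parameter extension of the SCL has both.

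**Contributions.**

- We prove a tolerance of ε with no assumption on the scores or the data, for a monotone, scale-invariant loss that is differentiable away from heavy ties (Theorem 1).
- We show that its set of continuity points is the largest possible (Proposition 1), and that its slope is optimal at every score up to constants (Theorem 2).
- We bound its gradient from below, which excludes plateaus at intermediate values (Theorem 3).
- We give a temperature-free finite-sample bound with optimal dependence on censoring (Proposition 4).

The guarantee is for an extension of the SCL, and Proposition 1 shows that the loss had to change. All results are theoretical, and we make no claim about benchmark performance.

## 2 RELATED WORK

**Value alignment.** The closest work is Anonymous (2026), along with the preprint of M. Chen et al. (2026) on the same loss. We take from Anonymous (2026) the notion of tolerance and the step from a two-sided bound to a certificate. Consistency results for the C-index (Elgui et al., 2023) concern minimizers and excess risks. They do not compare the values of two intermediate checkpoints.

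**Smoothed rank metrics.** Sigmoid smoothing and related bounds go back at least to Yan et al. (2003) and Steck et al. (2007). Approximation guarantees for smoothed indicators rely on a regular density (Horowitz, 1992) or a minimum gap (Qin et al., 2010). Brown et al. (2020) describe the conflict between accuracy and gradient support, and J. Chen et al. (2026) study how pairwise training stalls. Yu (2020) evaluates a step function and backpropagates a sigmoid, so the update is not the gradient of the reported value. Hartman & Richards (2026) fit a sigmoid's shape to evaluate an already estimated score. We ask for one function whose value is uniformly accurate and whose own gradient is informative.

**Optimizing a scale inside the loss.** This idea comes from buffered probability (Mafusalov & Uryasev, 2018) and buffered AUC (Norton & Uryasev, 2019). They average over a whole tail and bound the metric from one side. Our construction was suggested by replacing the tail with a narrow band of quantiles, as in range value-at-risk (Cont et al., 2010).

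**Proof tools.** We use the parametric treatment of ratios of Dinkelbach (1967), an envelope argument in the style of Danskin (1967), randomly shifted grids as in Rahimi & Recht (2007), and Hoeffding's (1963) representation of U-statistics, applied to ranking by Clémençon et al. (2008).

## 3 VALUE-MONOTONICITY AT EVERY SCORE

**Setup.** A subject has covariates $X$, observed time $T$ and event indicator $\delta$. An ordered pair $(i,j)$ is comparable when $T_i<T_j$ and $\delta_i=1$. A *pair law* is any probability distribution on comparable pairs, whether population, empirical or censoring-weighted. For a score $f$, let $Z=f(X_i)-f(X_j)$ be the gap under that law, and put
$$\nu(f)=\Pr(Z=0),\qquad R(f)=1-C(f)=\Pr(Z<0)+\tfrac12\nu(f).$$
Statements made *on a sample* refer to $n$ subjects with $m\ge1$ equally weighted comparable pairs. There a score is a vector in $\mathbb R^n$, and a loss is any function $\Lambda:\mathbb R^n\to\mathbb R$, which may depend on the outcomes.

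**Definition 1 (Tolerance).** *A loss $\Lambda$ has tolerance ε on a class of scores if $|\Lambda-R|\le\varepsilon$ on that class. When no class is named, we mean all scores.*

This is the ε-value-monotonicity of Anonymous (2026), with the decreasing map fixed as $c\mapsto1-c$.

**The earlier guarantee.** With $\sigma(u)=1/(1+e^{-u})$, the SCL is $L_\tau(f)=\mathbb E\,\sigma(-Z/\tau)$. Assumption A1 of that paper requires $Z$ to have a density at most $B$ on $(-\eta,\eta)$. Its Theorem 1 gives tolerance $2B\tau+O(e^{-\eta/\tau})$ on the scores satisfying A1.

Our lower bounds come from the freedom to reorder nearly tied subjects.

**Lemma 1 (Near ties can be resolved either way).** *On a sample, for every $f$ and $v>0$ there are scores $g^\pm$ with $\|g^\pm-f\|_\infty\le v/2$ and*
$$R(g^-)-R(g^+)\ge\mathbb E\,(1-|Z|/v)_+.$$

**Proposition 1 (Ties limit continuity).** *On a sample, if $\Lambda$ has tolerance ε and is continuous at $f$, then $\nu(f)\le2\varepsilon$. A loss that is continuous at every non-constant score cannot have tolerance below $1/2-1/n$.*

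*Proof sketch.* Breaking all ties correctly or all incorrectly changes $R$ by $\nu(f)$, under an arbitrarily small perturbation. Appendix A.2 proves both statements. □

Neither standardizing the risk nor making $\tau$ a positive continuous function of the scores can therefore give a small tolerance. The most one can ask for is continuity on $\{\nu\le2\varepsilon\}$.

## 4 THE TWO-TEMPERATURE CONCORDANCE LOSS

**The loss.** Fix $0<\varepsilon<1/2$. Give misordered pairs a temperature $a>0$ and correctly ordered pairs a temperature $b>0$:
$$s_{a,b}(z)=\begin{cases}1-\dfrac{2a}{a+b}\,\sigma(z/a),&z\le0,\\[2mm] \dfrac{2b}{a+b}\,\sigma(-z/b),&z\ge0.\end{cases}$$
This link is decreasing and continuously differentiable. Define
$$\Phi(f;a,b)=\mathbb E\,s_{a,b}(Z)+\varepsilon\,\frac{a-b}{a+b}.\tag{1}$$
Equal temperatures give the SCL exactly: $\Phi(f;\tau,\tau)=L_\tau(f)$. The *two-temperature concordance loss* is
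$$V_\varepsilon(f)=\tfrac12\big(\overline V+\underline V\big),\qquad \overline V=\inf_{b>0}\sup_{a>0}\Phi,\qquad \underline V=\sup_{a>0}\inf_{b>0}\Phi.\tag{2}$$
The two values agree whenever $\nu(f)\le2\varepsilon$, so the average matters only under heavy ties. Write $\Omega=\{f:\nu(f)<2\varepsilon\}$, and call $f\in\Omega$ *regular* if $\varepsilon<V_\varepsilon(f)<1-\varepsilon$.

**Minibatch estimator and cost.** At fixed temperatures, (1) is a mean over comparable pairs, like the SCL. At a regular score, $V_\varepsilon$ is the crossing point of two monotone functions, each evaluated by a one-dimensional concave maximization (Appendix A.3). Nested bisection finds the value and both temperatures, at cost $O(m)$ per pass.

**Theorem 1 (Value-monotonicity without a gap assumption).** *The following hold for every pair law.*

*(i) For every score $f$,*
$$\big|V_\varepsilon(f)-(1-C(f))\big|\le\big(\varepsilon-\tfrac12\nu(f)\big)_+\le\varepsilon.$$

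*(ii) $V_\varepsilon(\lambda f+c)=V_\varepsilon(f)$ for all $\lambda>0$ and $c\in\mathbb R$. Increasing gaps never increases $V_\varepsilon$.*

*(iii) With respect to the uniform norm, $V_\varepsilon$ is continuous at every $f$ with $\nu(f)\le2\varepsilon$. It is continuously differentiable on the open set $\Omega$, where it takes values in $[\varepsilon,1-\varepsilon]$.*

*(iv) At a regular score, $\Phi$ has a unique saddle point $(a,b)$, and the derivative of $V_\varepsilon$ is that of $\mathbb E\,s_{a,b}(Z)$ with $(a,b)$ held fixed. Elsewhere in $\Omega$ the derivative is zero.*

*Proof sketch.* By sending its own temperature to zero, each player keeps the value from moving more than ε past $R$ in the other's favour. After multiplication by $a+b$, the inequality $\Phi\le\ell$ separates into a function of $a$ and a function of $b$. This yields the minimax equality and the saddle point, and an envelope argument gives the derivative. The details are in Appendices A.3 and A.4. □

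By Proposition 1, the continuity set in (iii) is exactly the largest possible on a sample.

**What the theorem gives.** The earlier certificate now applies to any two checkpoints, at a resolution chosen before training.

**Proposition 2 (Certified improvement).** *If $V_\varepsilon(g)<V_\varepsilon(f)-2\varepsilon$, then $C(g)>C(f)$. A minimizer of $V_\varepsilon$ over any class is within $2\varepsilon$ of the best C-index in that class. On a sample with $m\ge2$ and $\varepsilon=1/(2m)$, if $\nu(f)=\nu(g)=0$, then $V_\varepsilon(g)<V_\varepsilon(f)$ already implies $C(g)\ge C(f)$.*

*Proof.* Theorem 1(i) gives $C(g)-C(f)\ge V_\varepsilon(f)-V_\varepsilon(g)-2\varepsilon$, and the first two claims follow. In the last case the difference exceeds $-1/m$ and is a multiple of $1/m$. □

Anonymous (2026) gives a three-subject example in which the SCL prefers $(1,2,0)$, with $C=2/3$, to the perfect score $(0.02,0.01,0)$. Our loss is at least $1/3-\varepsilon$ on the first and equals ε on the second. It orders them correctly for every $\varepsilon<1/6$.

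**When the gap assumption does hold.** The loss then finds a suitable temperature without being told $B$.

**Proposition 3 (Automatic temperature).**

*(i) At a regular score satisfying A1,*
$$a+b\ge\min\Big\{\frac{\varepsilon}{2B},\ \frac{\eta}{2+2\log(2/\varepsilon)}\Big\}.$$

*(ii) Fix $f$, and suppose that near zero $Z$ has a Lipschitz density $q$ with $q(0)>0$. As $\varepsilon\to0$, both temperatures equal $\varepsilon/(4q(0)\log2)+O(\varepsilon^2)$, and $V_\varepsilon(f)=1-C(f)+O(\varepsilon^2)$.*

Take $\varepsilon=2B\tau$, the earlier tolerance. For small $\tau$, part (i) gives $a+b\ge\tau$. The maximal slope $1/(2(a+b))$ of our link is then at most twice that of the SCL.

## 5 SLOPE AND SAMPLING ERROR

**The loss is nowhere much steeper than necessary.** Define the pointwise Lipschitz constant
$$\operatorname{Lip}_f(\Lambda)=\sup_{g\ne f}\frac{|\Lambda(g)-\Lambda(f)|}{\|g-f\|_\infty}.$$

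**Theorem 2 (Optimal slope at every score).** *On a sample, let $\Lambda$ be any loss with tolerance $\varepsilon/2$. Then for every $f\in\mathbb R^n$,*
$$\operatorname{Lip}_f(V_\varepsilon)\le61\operatorname{Lip}_f(\Lambda).$$

The competitor need not be pairwise, monotone or invariant, and it may be designed for the particular score $f$.

*Proof sketch.* Small temperatures occur only when many pairs are nearly tied. Lemma 1 then forces every accurate loss to be steep. See Appendix A.5. □

**The loss has no intermediate plateaus.** Let $\bar f$ be the constant vector with the same mean as $f$, and put $\hat p=m/n^2$ and $\kappa=\varepsilon/(4+2\log(1/\varepsilon))$.

**Theorem 3 (Gradient lower bound).** *On a sample, every $f\in\Omega$ satisfies*
$$\|f-\bar f\|_2^2\,\|\nabla V_\varepsilon(f)\|_2^2\ \ge\ 60\,\kappa^4\hat p^{\,3}\,\min\{V_\varepsilon(f)-\varepsilon,\ 1-\varepsilon-V_\varepsilon(f)\}.$$

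*Proof sketch.* The saddle equations keep a definite mass of pairs in the unsaturated part of the link. They also bound the temperatures by the spread of the scores. See Appendix A.6. □

For $V_\varepsilon\le1/2$ this is a Polyak–Łojasiewicz inequality (Polyak, 1963). Consider a gradient flow with $V_\varepsilon(f_0)\le1/2$ and $\|f_0-\bar f_0\|_2=1$. By Theorem 1(ii) the gradient is orthogonal to $f$ and to constants, so this norm is conserved. Grönwall's inequality and Theorem 1(i) give
$$C(f_t)\ge1-2\varepsilon-\tfrac12\exp(-60\kappa^4\hat p^{\,3}t)$$
for as long as the flow stays in $\Omega$. The SCL obeys no such gradient bound. For it, the left side of Theorem 3 tends to zero as any tie-free score is scaled up.

**From the sample to the population.** Suppose the subjects are independent and identically distributed, with $p=\Pr(T_1<T_2,\ \delta_1=1)>0$. Let $e_f\in\{0,\frac12,1\}$ be the misordering cost of a comparable pair. Say that a countable class $\mathcal F$ has complexity at most $K$ if, for every $J$ and independent pairs $\xi_1,\dots,\xi_J$ from the population pair law,
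$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{l\le J}\big(e_f(\xi_l)-R(f)\big)\Big|\le\sqrt{KJ}.$$
For a finite set of checkpoints, the sub-Gaussian maximal inequality gives $K=\frac12\log(2|\mathcal F|)$. If the sets $\{(x,x'):f(x)>f(x')\}$ have VC dimension $d_0\ge1$, then $K=O(d_0)$ (Vershynin, 2018, Theorem 8.3.23). Let $\widehat V_\varepsilon$ be the sample loss, set to $1/2$ if no pair is comparable.

**Proposition 4 (Finite-sample value-monotonicity).** *For $n\ge2$ and $\zeta\in(0,1)$, with probability at least $1-\zeta$,*
$$\sup_{f\in\mathcal F}\big|\widehat V_\varepsilon(f)-(1-C(f))\big|\le\varepsilon+2\sqrt{\frac{2K+\log(2/\zeta)}{p\lfloor n/2\rfloor}}.$$
*Conversely, let $p\le1/4$ and $np\ge1$. There are a score and two distributions with comparability probability $p$ such that every estimator of $C$ errs by at least $1/(8\sqrt{np})$, with probability at least $1/4$, under one of them.*

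The corresponding bound of Anonymous (2026, Proposition A1) assumes A1, needs $n$ at least of order $p^{-2}$, and has a complexity term proportional to $1/(p\tau)$. It measures the complexity of the scores, whereas $K$ measures that of their orderings.

## 6 DISCUSSION

The gap assumption is needed for a fixed temperature, but value-monotonicity does not require it. Once the temperatures are set by (2), the only obstruction left is a large mass of exact ties, where every accurate loss must jump. Theorem 1 uses only the law of $Z$, so it applies equally to the AUC and to binary classification error.

Four limits remain. Theorem 2 compares against losses with half the tolerance, and its constant is not optimized. Theorem 3 concerns free scores rather than network weights, its constant is small, and we do not show that the flow stays in $\Omega$. The gradient vanishes at the top value $1-\varepsilon$, which occurs only when $C\le2\varepsilon$. Finally, whether the loss improves trained survival models is an empirical question that we leave open.

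## A THEORETICAL RESULTS AND PROOFS

### A.1 Setup

We write $V$ for $V_\varepsilon$ and $z_\pm=\max(\pm z,0)$. For $u\ge0$ put
$$w(u)=2\sigma(-u),\qquad k(u)=w(u)-uw'(u).$$
With $y=2\sigma(u)-1$ we have $w'=-(1-y^2)/2$ and $w''=y(1-y^2)/2$. Hence $|w'|\le1/2$, and $0<w''<1/5$ for $u>0$. Since $k'=-uw''$, the function $k$ decreases strictly from 1 to 0. We also have $k/|w'|=1+e^{-u}+u$ and $k\le2(1+u)e^{-u}$. These facts give
$$\frac{k(u)}{2+u}\le|w'(u)|\le\frac{k(u)}2,\qquad 1-k(u)\le\frac{u^2}{10},\qquad k(u)\le e^{1-u/2}.\tag{3}$$
Direct integration and integration by parts give
$$\int_0^\infty w=2\log2,\qquad\int_0^\infty u|k'(u)|\,du=\int_0^\infty k=4\log2<3.\tag{4}$$
With $U=Z_-/a+Z_+/b$, the link satisfies
$$s_{a,b}(Z)=\frac{a\big(1-w(Z_-/a)\big)+b\,w(Z_+/b)}{a+b},\qquad s'_{a,b}(Z)=\frac{w'(U)}{a+b}.\tag{5}$$

### A.2 The structural fact

On a sample, let $r_i\in\{1,\dots,n\}$ be the rank of $T_i$, with ties broken arbitrarily, and put $d_i=((n+1)/2-r_i)/n$. Then $d_i-d_j>0$ on every comparable pair, and $\|d\|_2^2\le n/12$. For every $f$ and all sufficiently small $t>0$,
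$$R(f\pm td)=R(f)\mp\nu(f)/2.\tag{6}$$

*Proof of Lemma 1.* Partition the line into intervals of length $v$ with a uniformly random shift. Two points at distance $|z|$ share an interval with probability $(1-|z|/v)_+$. Almost surely no coordinate of $f$ is an endpoint. Choose such a shift for which the fraction of comparable pairs sharing an interval is at least its mean.

Let $\tilde f$ replace each coordinate by the midpoint of its interval. Then $\|\tilde f-f\|_\infty<v/2$ and $\nu(\tilde f)\ge\mathbb E(1-|Z|/v)_+$. Take $g^\pm=\tilde f\pm td$ with $t$ small and apply (6). □

*Proof of Proposition 1.* Letting $t\downarrow0$ in (6) shows that $\Lambda(f)$ is within ε of both $R(f)-\nu(f)/2$ and $R(f)+\nu(f)/2$. Hence $\nu(f)\le2\varepsilon$. Some subject belongs to at most $2m/n$ comparable pairs. Its indicator vector is non-constant and has $\nu\ge1-2/n$, which gives the second claim. □

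### A.3 The loss is value-monotone

Put $\gamma=\varepsilon-\nu/2$ and
$$\alpha(a)=1+\varepsilon-\mathbb E\,w(Z_-/a),\qquad\beta(b)=\mathbb E\,w(Z_+/b)-\varepsilon.$$
By dominated convergence, $\alpha$ is nonincreasing from $R+\gamma$ at $0$ to ε at $\infty$. Likewise $\beta$ is nondecreasing from $R-\gamma$ to $1-\varepsilon$. By (5),
$$\Phi=\frac{a\,\alpha(a)+b\,\beta(b)}{a+b}.\tag{7}$$

*Proof of Theorem 1(i) and (ii).* Suppose $\gamma\ge0$. By (7),
$$\overline V\le\inf_b\max\{R+\gamma,\beta(b)\}=R+\gamma,\qquad\underline V\ge\sup_a\min\{\alpha(a),R-\gamma\}=R-\gamma.$$
Since $\underline V\le\overline V$, we get $|V-R|\le\gamma$.

Suppose $\gamma<0$. Then $\alpha(a)<\beta(b)$ for all $a,b$, so $\sup_a\Phi=\beta(b)$ and $\inf_b\Phi=\alpha(a)$. Thus $\overline V=R-\gamma$ and $\underline V=R+\gamma$, and $V=R$. This proves (i).

Shifts of $f$ do not change $Z$, and scaling $(Z,a,b)$ by a common factor does not change $\Phi$. Each $s_{a,b}$ is decreasing, and infima and suprema preserve inequalities. This proves (ii). □

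For $\ell\in\mathbb R$, define
$$\psi_-(a,\ell)=a(\alpha(a)-\ell),\qquad\psi_+(b,\ell)=b(\ell-\beta(b)),$$
and let $\Psi_\pm(\ell)\in[0,\infty]$ be their suprema over the temperature. Then
$$(a+b)(\Phi-\ell)=\psi_-(a,\ell)-\psi_+(b,\ell).\tag{8}$$
Both $\Psi_\pm$ are convex, as suprema of affine functions. The limits of $\alpha$ and $\beta$ show that:

- $\Psi_-$ is nonincreasing, finite for $\ell>\varepsilon$, and zero exactly when $\ell\ge R+\gamma$.
- $\Psi_+$ is nondecreasing, finite for $\ell<1-\varepsilon$, and zero exactly when $\ell\le R-\gamma$.

If $\ell<\overline V$, every $b$ admits an $a$ with $\Phi>\ell$. If $\ell>\underline V$, every $a$ admits a $b$ with $\Phi<\ell$. So (8) gives
$$\ell<\overline V\ \Rightarrow\ \Psi_-(\ell)\ge\Psi_+(\ell),\qquad\ell>\underline V\ \Rightarrow\ \Psi_-(\ell)\le\Psi_+(\ell).\tag{9}$$

**Lemma A1 (Minimax equality).** *If $\nu\le2\varepsilon$, then $\underline V=\overline V\in[\varepsilon,1-\varepsilon]$.*

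*Proof.* Suppose $I=(\underline V,\overline V)$ is nonempty. By (9), $\Psi_-=\Psi_+$ on $I$. Since $\varepsilon<1/2$, at least one of them is finite at each point, so both are finite on $I$.

The interval $I$ lies to the left of $R+\gamma$. The convex function $\Psi_-$ is positive on $I$ and vanishes at $R+\gamma$, so it is strictly decreasing on $I$. This contradicts the monotonicity of $\Psi_+$.

Finally, letting $a\to\infty$ in (7) gives $\overline V\ge\varepsilon$, and letting $b\to\infty$ gives $\underline V\le1-\varepsilon$. □

**Lemma A2 (Saddle equations).** *At a regular score, $\Phi$ has a unique saddle point $(a,b)$. It satisfies*
$$\mathbb E\,k(Z_-/a)=1+\varepsilon-V,\qquad\mathbb E\,k(Z_+/b)=\varepsilon+V,\tag{10}$$
*and both left sides are strictly increasing in the temperature. Moreover,*
$$\psi_-(a,V)=\Psi_-(V)=\Psi_+(V)=\psi_+(b,V),\qquad\mathbb E\,k(U)=2\varepsilon.\tag{11}$$

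*Proof.* Both $\Psi_\pm$ are finite and convex on $(\varepsilon,1-\varepsilon)$, so they are continuous at $V$. By (9), $\Psi_-(V)=\Psi_+(V)$. Since $\gamma>0$ they cannot both vanish, so both are positive and $R-\gamma<V<R+\gamma$. Equivalently,
$$\Pr(Z<0)>V-\varepsilon>0,\qquad\Pr(Z>0)>1-\varepsilon-V>0.$$
This gives the strict monotonicity in (10).

Differentiating under the expectation,
$$\partial_a\psi_-(a,V)=1+\varepsilon-V-\mathbb E\,k(Z_-/a).$$
This decreases continuously and strictly from $R+\gamma-V>0$ to $\varepsilon-V<0$. So $\psi_-(\cdot,V)$ has a unique maximizer, given by the first equation of (10). The same argument applies to $\psi_+$.

The two maxima are equal, so by (8) the maximizers form a saddle point. Conversely, any saddle point has value $V$, and (8) forces its coordinates to be these maximizers. The last identity in (11) follows by adding the equations in (10), since $k(Z_-/a)+k(Z_+/b)=1+k(U)$. □

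### A.4 Continuity and the derivative

*Proof of Theorem 1(iii) and (iv).* We regard $V$ as a function of $Z$ and consider $Z'=Z+H$ with $\|H\|_\infty\to0$. A score perturbation $h$ gives $\|H\|_\infty\le2\|h\|_\infty$.

*Continuity.* By (5), $|s'_{a,b}|\le1/(2(a+b))$. For fixed $b$, the function $\sup_a\Phi$ is therefore Lipschitz in $Z$, and so $\overline V$ is upper semicontinuous. Similarly $\underline V$ is lower semicontinuous. Since $\underline V\le V\le\overline V$ everywhere, Lemma A1 gives continuity wherever $\nu\le2\varepsilon$. That lemma also gives the range of $V$ on $\Omega$.

The set $\Omega$ is open because $\Pr(Z'=0)\le\Pr(|Z|\le\|H\|_\infty)\to\nu$. By continuity, the set of regular points is open too.

*Regular points.* The left sides of (10) are continuous in $Z$ and strictly increasing in the temperature, and the right sides are continuous in $Z$. Hence the saddle point $(a',b')$ of $Z'$ tends to the saddle point $(a,b)$ of $Z$. The saddle inequalities give
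$$\Phi(Z';a,b')-\Phi(Z;a,b')\le V(Z')-V(Z)\le\Phi(Z';a',b)-\Phi(Z;a',b).$$
Since $w''(u)$ and $uw''(u)$ are bounded, $s'_{a,b}(z)$ is Lipschitz in $(z,a,b)$ when the temperatures range over a compact subset of $(0,\infty)^2$. Both outer terms therefore equal $\mathbb E[s'_{a,b}(Z)H]+o(\|H\|_\infty)$, and the derivative depends continuously on $Z$. By (3) and (11),
$$dV[H]=\frac{\mathbb E[w'(U)H]}{a+b},\qquad|dV[H]|\le\frac{\varepsilon}{a+b}\|H\|_\infty.\tag{12}$$

*The remaining points of $\Omega$.* Suppose $V(Z)=\varepsilon$, and let regular points $Z_j$ tend to $Z$, with values $V_j\to\varepsilon$. We claim that their temperatures satisfy $a_j\to\infty$.

Otherwise, pass to a subsequence on which $a_j$ is bounded. By (10), $\mathbb E\,k((Z_j)_-/a_j)\to1$, so $(Z_j)_-/a_j\to0$ in probability. It follows that $\Pr(Z<0)=0$, and that
$$\Psi_-^{(j)}(V_j)=a_j\big(1+\varepsilon-V_j-\mathbb E\,w((Z_j)_-/a_j)\big)\to0.$$
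For $Z$ we now have $R-\gamma=\nu-\varepsilon<\varepsilon$, so some fixed $b$ has $\beta(b)<\varepsilon$. Then
$$\liminf_j\Psi_+^{(j)}(V_j)\ge b(\varepsilon-\beta(b))>0,$$
which contradicts (11). This proves the claim.

By (12), the derivative at regular points tends to zero as they approach $Z$. Every point near $Z$ is regular or has value ε. From a nearby regular $Z'$, follow the segment towards $Z$ up to the first point with value ε. The mean value theorem gives $|V(Z')-\varepsilon|=o(\|Z'-Z\|_\infty)$. So $dV=0$ at $Z$, and the derivative is continuous there.

The case $V(Z)=1-\varepsilon$ is symmetric, since $\Phi(-Z;a,b)=1-\Phi(Z;b,a)$ implies $V(-Z)=1-V(Z)$. □

### A.5 The slope is optimal

*Proof of Theorem 2.* Let $M=\operatorname{Lip}_f(\Lambda)$, which we may assume finite. Since $R(d)=0$ and $R(-d)=1$, the loss $\Lambda$ is not constant, and $M>0$. Put $\rho=\varepsilon/(20M)$.

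Let $\|g-f\|_\infty\le\rho$, and let $Z$ be the gap of $g$. Lemma 1 at $g$ and the tolerance of $\Lambda$ give, for all $v>0$,
$$\mathbb E(1-|Z|/v)_+\le\varepsilon+2M(\rho+v/2)=1.1\,\varepsilon+Mv.$$
Letting $v\downarrow0$ shows that $g\in\Omega$. Taking $v=4x$ gives
$$\Pr(|Z|\le x)\le\tfrac43(1.1\,\varepsilon+4Mx).$$

Suppose $g$ is regular, and put $c=a+b$. Since $U\ge|Z|/c$, equations (11) and (4) give
$$2\varepsilon\le\mathbb E\,k(|Z|/c)=\int_0^\infty\Pr(|Z|\le cu)\,|k'(u)|\,du\le\tfrac43(1.1\,\varepsilon+12Mc).$$
Hence $c\ge\varepsilon/(30M)$, and (12) gives $\|\nabla V(g)\|_1\le2\varepsilon/c\le60M$. If $g$ is not regular, the gradient is zero. So $V$ is $60M$-Lipschitz on the ball of radius $\rho$ around $f$.

Outside that ball we use $|V-\Lambda|\le3\varepsilon/2$ and $3\varepsilon=60M\rho$:
$$|V(g)-V(f)|\le M\|g-f\|_\infty+3\varepsilon\le61M\|g-f\|_\infty.\qquad\square$$

### A.6 The gradient does not vanish

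*Proof of Theorem 3.* Let $D=\min\{V-\varepsilon,1-\varepsilon-V\}$. We may assume $D>0$, so that $f$ is regular.

Put $u_0=2+2\log(1/\varepsilon)$. By (3), $k(u_0)\le\varepsilon$, so (11) gives $\mathbb E[k(U);U\le u_0]\ge\varepsilon$. Using (3) again,
$$\mathbb E|w'(U)|\ge\frac{\varepsilon}{2+u_0}=\kappa.$$

Let $H=d_i-d_j>0$ be the gap of the vector $d$ from Appendix A.2. At most $hn^2$ pairs have $0<r_j-r_i\le hn$, so $\Pr(H\le h)\le h/\hat p$. Since $|w'|\le1/2$,
$$\mathbb E\big[|w'(U)|H\big]=\int_0^\infty\mathbb E\big[|w'(U)|;H>h\big]\,dh\ge\int_0^\infty\Big(\kappa-\frac h{2\hat p}\Big)_+dh=\kappa^2\hat p.$$
By (12), Cauchy–Schwarz and $\|d\|_2^2\le n/12$,
$$\|\nabla V\|_2^2\ge\frac{12\,\kappa^4\hat p^{\,2}}{n(a+b)^2}.\tag{13}$$

It remains to bound the temperatures. By (10) and (3),
$$V-\varepsilon\le\frac{\mathbb EZ_-^2}{10a^2},\qquad1-\varepsilon-V\le\frac{\mathbb EZ_+^2}{10b^2}.$$
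Also $\mathbb EZ^2\le m^{-1}\sum_{i<j}(f_i-f_j)^2=\|f-\bar f\|_2^2/(n\hat p)$. Therefore
$$(a+b)^2\le2(a^2+b^2)\le\frac{\mathbb EZ^2}{5D}\le\frac{\|f-\bar f\|_2^2}{5Dn\hat p}.$$
Substituting into (13) proves the theorem. □

### A.7 The temperatures under a gap density

*Proof of Proposition 3.* (i) Split $\mathbb E\,k(U)$ at $|Z|=\eta$. By (11), (4) and A1,
$$2\varepsilon\le3B(a+b)+k\big(\eta/(a+b)\big).$$
If $a+b\le\eta/(2+2\log(2/\varepsilon))$, the last term is at most $\varepsilon/2$ by (3). Then $a+b\ge\varepsilon/(2B)$.

(ii) Here $\nu=0$ and $0<R<1$, so $f$ is regular for small ε. With $x=V-R$, equations (10) read
$$\mathbb E[k(Z_-/a);Z<0]=\varepsilon-x,\qquad\mathbb E[k(Z_+/b);Z>0]=\varepsilon+x.$$
Both right sides are at most $2\varepsilon$, which forces $a,b\to0$. Put $c_0=4q(0)\log2$. The Lipschitz condition, (4) and the exponential decay of $k$ give
$$\varepsilon-x=c_0a+O(a^2),\qquad\varepsilon+x=c_0b+O(b^2).\tag{14}$$
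In particular $a,b=O(\varepsilon)$. By (10) and the same expansion,
$$\psi_-(a,V)=a\,\mathbb E\big[(k-w)(Z_-/a)\big]=\tfrac12c_0a^2(1+O(a)),$$
and likewise $\psi_+(b,V)=\frac12c_0b^2(1+O(b))$. These are equal by (11), so $a/b=1+O(\varepsilon)$ and $a-b=O(\varepsilon^2)$. Adding and subtracting the equations in (14) gives both claims. □

### A.8 A finite-sample value-monotonicity bound

*Proof of Proposition 4, upper bound.* Put $N=\lfloor n/2\rfloor$, $\mu=2pN$ and $\lambda=\sqrt{(2K+\log(2/\zeta))/(pN)}$. Since $\widehat V_\varepsilon$ and $R$ lie in $[0,1]$, we may assume $\lambda\le1/2$. Theorem 1(i) applies to the empirical pair law. It therefore suffices to show that $\sup_f|\widehat R(f)-R(f)|\le2\lambda$ with the stated probability.

Let $\chi$ indicate that an unordered pair is comparable in one of its two orders, so that $\mathbb E\chi=2p$. Let $Q$ and $W_f$ be the averages of $\chi$ and of $\chi\,(e_f-R(f))$ over all unordered pairs. When $Q>0$ we have $\widehat R(f)-R(f)=W_f/Q$.

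Each of $NQ$ and $NW_f$ is the average, over permutations of the sample, of the corresponding sum over $N$ disjoint pairs. Among $N$ disjoint pairs, the number $J$ of comparable ones is binomial with mean $\mu$. Given $J$, those pairs are independent draws from the population pair law.

Let $S$ be the supremum in the definition of $K$ for these $J$ pairs. Changing one pair changes $S$ by at most 1. The bounded-differences estimate (McDiarmid, 1989) gives
$$\mathbb E[e^{\lambda S}\mid J]\le\exp\big(\lambda\sqrt{KJ}+\lambda^2J/8\big)\le\exp\big(2K+\lambda^2J/4\big).$$
By Jensen's inequality over permutations, and since $e^x-1\le2x$ on $[0,1]$,
$$\mathbb E\exp\Big(\lambda N\sup_f|W_f|\Big)\le\mathbb Ee^{\lambda S}\le\exp\big(2K+\mu\lambda^2/2\big).$$
Markov's inequality yields
$$\Pr\Big(N\sup_f|W_f|\ge\mu\lambda\Big)\le e^{2K-\mu\lambda^2/2}=\zeta/2.$$
The same Jensen step transfers the binomial Chernoff bound to $NQ$, so $\Pr(NQ\le\mu/2)\le e^{-\mu/8}$. This is at most $\zeta/2$ because $\lambda\le1/2$. Outside these two events, $Q>0$ and $\sup_f|W_f|/Q\le2\lambda$.

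*Lower bound.* Choose $\pi\le1/2$ with $\pi(1-\pi)=p$, so that $\pi\le2p$. Put $\theta=1/(8\sqrt{np})\le1/8$. With probability $\pi$, a subject has an event at time 1 and a covariate in $\{-1,1\}$. Otherwise the subject is censored at time 2 and has covariate 0. Under the two distributions, an event subject has covariate 1 with probability $1/2\pm\theta$.

Both distributions have comparability probability $p$, and the score $f(x)=x$ has $C=1/2\pm\theta$. The Kullback–Leibler divergence between the two $n$-sample laws is
$$2n\pi\theta\log\frac{1+2\theta}{1-2\theta}\le16n\pi\theta^2\le\tfrac12.$$
By Pinsker's inequality their total variation distance is at most $1/2$. The events that an estimator is within less than $\theta$ of $1/2+\theta$, and of $1/2-\theta$, are disjoint. The two failure probabilities therefore sum to at least $1/2$, and one of them is at least $1/4$. □
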